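\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\RLS}{\textsc{RLS}}
\newcommand{\LeadingOnes}{\textsc{LeadingOnes}}
\newcommand{\OneMax}{\textsc{OneMax}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Topt}{T_{\mathrm{opt}}}

\begin{document}
\title{On the Price of Learning in Reinforcement Learning Hyper-Heuristics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A selection hyper-heuristic (HH) should learn during the run which of its $m$ low-level heuristics to apply. Existing proofs that an HH matches the best schedule of its heuristics treat one benchmark function at a time. For the Reinforcement Learning HH (RLHH), such a result is known for \LeadingOnes{} with two operators and five parameters chosen for that function.
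In this paper we replace the fixed penalty of RLHH by a self-adjusting one, remove the weight cap, and obtain guarantees for whole classes of problems.
Let the reward be the fitness gain divided by a known upper bound on it. Suppose that the expected reward of each heuristic depends only on the current fitness and has a bounded number of monotone pieces. Let $\Topt$ be the expected runtime of the best selection policy for the problem, and let $D$ be $\Topt$ divided by the time the best heuristic needs per unit of reward on the hardest level. If $m\log^{3/2}m=o(D)$, then the new HH has expected runtime $(1+O((m/D)^{1/3}\sqrt{\log D}))\,\Topt$.
In the worst case over this class, no selection mechanism can improve the error term by more than a factor $O(\sqrt{\log D})$, whereas for constant $m$ no configuration of RLHH asymptotically beats uniform random selection.
When it simply rewards successes, the HH has no parameters at all. It is then optimal up to lower order terms for \LeadingOnes{} with any set of $o(n/\log^{3/2}n)$ unbiased mutation operators that contains the one-bit flip.
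\end{abstract}

\section{Introduction}

Selection hyper-heuristics (HHs) are given a set of low-level heuristics and decide at every step which of them to apply~\cite{Burke2013}. Their purpose is generality. A user who does not know which heuristic suits the problem, or which stage of the run it suits, should be able to supply them all and lose little compared with a user who does know. The basic theoretical question is therefore how much time must be lost to learning, and whether a single mechanism can keep this loss small across problems.

The known answers concern individual functions. The Generalised Random Gradient HH, with a constant number of randomised local search operators $\RLS_1,\dots,\RLS_m$, optimises \LeadingOnes{} as fast as the best schedule of these operators, up to lower order terms~\cite{LOW2020b}. Its learning period has to suit the function, and \OneMax{} and \textsc{Ridge} call for very different values~\cite{LOW2020a}. The Adaptive Random Gradient HH adjusts the period itself. It is also optimal for \LeadingOnes{} when $m$ is constant and a remaining hyper-parameter lies in a range that depends on the problem size~\cite{DOW2026}. Doerr, Doerr and Yang~\cite{DDY2016} designed a learning scheme that tracks the best mutation strength on \OneMax.

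Applications often use reinforcement learning instead. The Reinforcement Learning HH (RLHH)~\cite{N2003,AL2016} selects heuristics in proportion to their weights. It adds a reward $\alpha$ to the weight after a success and subtracts a penalty $\beta$ after a failure. Alanazi and Lehre~\cite{AL2016} identified settings in which it does not learn. Oliveto, Wang, Wu and Xu~\cite{OWWX2026}, whose work is our starting point, recently gave the first positive result: with $\{\RLS_1,\RLS_2\}$ and suitable parameters, RLHH is optimal for \LeadingOnes{} up to lower order terms. Their ratio $\beta/\alpha\approx 1/n$ is derived from the success probability of $\RLS_1$, so the time scale of the problem is built into the algorithm. They leave open the treatment of larger heuristic sets, of wider function classes and of other update rules.

In this paper we address the three questions together. We keep the additive reward and the roulette wheel, drop the cap on the weights, and let the penalty adjust itself. We call the result the Adaptive RLHH (ARLHH). If it rewards successes, it has no parameters. If it rewards fitness gains, it needs only an upper bound on the gain of one step. The results are expressed through a ratio $D$ between a total runtime and the cost of one unit of reward on the hardest fitness level. For example, $D=\Theta(n)$ for \LeadingOnes{} and $D=\Theta(\log n)$ for \OneMax.

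\begin{enumerate}
\item \emph{Runtime bounds transfer to the HH.} Take any function and any set of $m$ heuristics. Suppose that a fitness-level bound (with one level per fitness value) or a variable drift bound holds for a schedule with a bounded number of stages, with monotone estimates on each stage. If $m\log^{3/2}m=o(D)$, then ARLHH meets that bound \emph{including its leading constant}. Nothing is assumed about the heuristics that the schedule does not use (Theorem~\ref{thm:general} and Corollary~\ref{cor:methods}).

\item \emph{Optimality for a class of problems.} Suppose that the expected gains depend only on the fitness and have a bounded number of monotone pieces. Under the same condition on $m$, ARLHH with gain rewards is within a factor $1+O((m/D)^{1/3}\sqrt{\log D})$ of the best adaptive policy designed for the problem. The identity of the best heuristic may change arbitrarily often (Theorem~\ref{thm:optimal}).

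\item \emph{A nearly matching lower bound.} Every selection mechanism loses a factor $1+\Omega(\min\{1,(m/D)^{1/3}\})$ on some problem of this class (Theorem~\ref{thm:lower}). This determines the worst-case price of learning, and the largest affordable number of heuristics, up to logarithmic factors.

\item \emph{Tuning RLHH is not enough.} For constant $m$ there are two simple families of problems in the class such that every configuration of RLHH loses a factor $m-o(1)$ on one of them, just as uniform random selection does. ARLHH is asymptotically optimal on both (Theorem~\ref{thm:rlhh}).
\end{enumerate}

For \LeadingOnes, success rewards give the optimal expected runtime plus $O(m^{1/3}n^{5/3}\sqrt{\log n})$, for any $m=o(n/\log^{3/2}n)$ unbiased operators that include $\RLS_1$. The optimality theorems in~\cite{LOW2020b,DOW2026,OWWX2026} are for constant $m$ and state an error of $o(n^2)$.

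Several ingredients come from other fields. Choosing actions in proportion to discounted sums of rewards is a classical model of learning due to Harley~\cite{Harley1981} and to Erev and Roth~\cite{ER1998}. Long-run properties of such rules are studied in~\cite{Beggs2005,XY2019}. What we add to the rule is the way in which the discount is set. Using the logarithm of a weight as a potential is standard for adversarial bandits~\cite{Auer2002}. The exponent $1/3$ and the block construction in our lower bound are those of Besbes, Gur and Zeevi~\cite{BGZ2014} for bandits with drifting means. For decreasing means, Seznec et al.~\cite{Seznec2020} attain this rate without knowing the amount of change, and variance-dependent bounds are also known~\cite{Wei2016}. These bandit results bound the \emph{reward} lost within a given number of steps. We have to bound the \emph{time} lost before a target is reached, and the exchange rate between the two is unknown and changes by orders of magnitude during a run. On \OneMax, for instance, $\RLS_1$ spends half of its runtime on the last $\sqrt n$ improvements.

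\section{Preliminaries}

This section defines the two hyper-heuristics and the problems that we consider, and collects the few tools that the proofs need.

\subsection{Algorithms}

A \emph{problem} consists of a finite search space $\mathcal S$, a function $f\colon\mathcal S\to\mathbb R$ to be maximised, a distribution of the initial solution, a target value $f^*$, and a set $H=\{h_1,\dots,h_m\}$ of $m\ge2$ heuristics. A heuristic is an arbitrary randomised map from $\mathcal S$ to $\mathcal S$. The \emph{runtime} $T$ is the number of applications of heuristics until the fitness is at least $f^*$. The algorithms do not use $f^*$.

RLHH has parameters $\alpha,\beta\ge0$ and $0<w_{\min}\le w\le w_{\max}\le\infty$, with $w$ finite. All weights start at $w$. In each step it applies $h_j$ with probability proportional to $w_j$. After a strict improvement it accepts the new solution and sets $w_j\gets\min\{w_j+\alpha,w_{\max}\}$. Otherwise it keeps the old solution and sets $w_j\gets\max\{w_j-\beta,w_{\min}\}$.

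\begin{algorithm}[t]
\caption{\textsc{Adaptive Reinforcement Learning HH (ARLHH)}}
\label{alg:arlhh}
\begin{algorithmic}[1]
\State Sample the initial solution $s$; set $v_j\gets0$ for all $j\in[m]$
\For{$t=1,2,\dots$}
  \State $V\gets\sum_i v_i$; divide every $v_i$ by $\sqrt{1+2V^2/(m^2t)}$ \Comment{penalty}
  \State Pick $j\in[m]$ with probability $(1+v_j)/(m+\sum_i v_i)$
  \State $s'\gets h_j(s)$
  \State $v_j\gets v_j+a(s,s')$ \Comment{reward}
  \If{$f(s')>f(s)$} $s\gets s'$ \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

ARLHH is shown in Algorithm~\ref{alg:arlhh}. The weight of $h_j$ is $1+v_j$, and we call $v_j\ge0$ its \emph{credit}. The reward $a(s,s')$ lies in $[0,1]$. We use two choices:
\begin{itemize}
\item the \emph{success reward}, which is $1$ if $f(s')>f(s)$ and $0$ otherwise;
\item the \emph{gain reward} $\max\{f(s')-f(s),0\}/G$, where $G$ is an upper bound on the gain of a single step.
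\end{itemize}

The following informal calculation explains the penalty. When $V^2$ is small compared with $m^2t$, line~3 removes a total credit of about $V^3/(m^2t)$. If rewards arrive at rate $1/c$, the total credit therefore settles near $(m^2t/c)^{1/3}$. The unit base weights then account for a fraction of about $(mc/t)^{1/3}$ of the selections, and credit is forgotten within a fraction of about $(mc/t)^{2/3}$ of the elapsed time. Both fractions are small once $t$ is large compared with $mc$, whatever the value of $c$.

\subsection{Problem Classes}

Let $Z$ be the set of values of $f$ below $f^*$, which we assume to be non-empty. We call its elements \emph{levels}, and a set of consecutive levels an \emph{interval}. Let $r_j(s)=\E[a(s,h_j(s))]$ be the expected reward of $h_j$ at $s$. Our most general result needs only lower bounds on some of these quantities.

\begin{definition}\label{def:cert}
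A \emph{$k$-block certificate} is a function $\varphi\colon Z\to[1,\infty)$ together with a partition of $Z$ into at most $k$ intervals, called blocks, such that each block $I$ satisfies the following.
\begin{enumerate}
\item[(C1)] The function $\varphi$ is monotone on $I$, in either direction.
\item[(C2)] For every $c\ge1$ there is a probability vector $u\in\mathbb R^m$ with $\sum_ju_jr_j(s)\ge1/c$ for all $s$ such that $f(s)\in I$ and $\varphi(f(s))\le c$.
\end{enumerate}
The \emph{hardness} of the certificate is $B=\max_{z\in Z}\varphi(z)$.
\end{definition}

Thus $\varphi(z)$ bounds the time per unit of reward that can be achieved on level $z$. Condition (C2) holds in particular if one heuristic, or one fixed mixture of heuristics, has expected reward at least $1/\varphi(f(s))$ throughout the block. This is the kind of estimate on which fitness-level and drift proofs rest.

A \emph{selection mechanism} is any randomised rule that picks the next heuristic from the earlier choices and the fitness values seen so far. For a given problem, $\Topt$ is the infimum of $\E[T]$ over all selection mechanisms. The infimum is taken after the problem is fixed, so it includes mechanisms designed with full knowledge of $f$ and $H$. We compare ARLHH with $\Topt$ on the following class.

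\begin{definition}\label{def:mono}
A problem is \emph{$k$-piecewise monotone} if
\begin{enumerate}
\item[(M1)] below the target, each $r_j(s)$ depends only on $z=f(s)$, and $\max_jr_j(z)>0$ for all $z\in Z$;
\item[(M2)] $Z$ can be split into at most $k$ intervals on each of which every $r_j$ is monotone. The direction may depend on $j$ and on the interval.
\end{enumerate}
Its \emph{hardness} is $B=\max_{z\in Z}1/\max_jr_j(z)$.
\end{definition}

The case $k=1$ already covers \emph{diminishing returns}, where no heuristic becomes more productive as the fitness grows. Examples are \LeadingOnes$(s)=\sum_{i=1}^n\prod_{j\le i}s_j$ with the success reward and \OneMax$(s)=\sum_{i=1}^n s_i$ with the gain reward, for $H=\{\RLS_1,\dots,\RLS_m\}$. Here $\RLS_d$ flips $d$ distinct bits chosen uniformly at random. For these two functions the initial solution is uniform on $\{0,1\}^n$.

\subsection{Mathematical Tools}

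The upper bounds use the following form of optional stopping. It holds because the event $\{\sigma<t\le\tau\}$ belongs to $\F_{t-1}$.

\begin{theorem}[Optional Stopping~\cite{Durrett2019}]\label{thm:stop}
Let $\sigma\le\tau$ be bounded stopping times of a filtration $(\F_t)_{t\ge0}$. Let $Y_1,Y_2,\dots$ be integrable with $\E[Y_t\mid\F_{t-1}]\le0$ on $\{\sigma<t\le\tau\}$. Then $\E[\sum_{t=\sigma+1}^{\tau}Y_t]\le0$.
\end{theorem}

The general lower bound uses a standard change of measure. It combines Pinsker's inequality, the divergence decomposition at a stopping time, and the bound $(p-q)^2/(p(1-p))$ on the relative entropy of a Bernoulli$(q)$ variable with respect to a Bernoulli$(p)$ variable.

\begin{theorem}[Change of Measure, see {\cite[Ch.~14--15]{LS2020}}]\label{thm:measure}
Let $0<q<p<1$. A randomised rule adaptively samples from $m$ sources of independent Bernoulli trials. Under $\Pr_0$ all sources have success probability $q$. Under $\Pr_j$ source $j$ has success probability $p$ instead. The sampling ends at a stopping time that has finite expectation under both measures, and $T_j$ is the number of samples taken from source $j$. Then every $X\in[0,\ell]$ determined by the observed history satisfies
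\[
\E_j[X]\le\E_0[X]+\ell\sqrt{\E_0[T_j]\,\frac{(p-q)^2}{2p(1-p)}}.
\]
\end{theorem}

\subsection{Notation}

We write $s^{(t)}$ and $v^{(t)}$ for the solution and the credit vector at the end of step $t$, and put $z_t=f(s^{(t)})$. The reward of step $t$ is $a_t$, and $\F_t$ is the history up to the end of that step. The credit vector just after the penalty of step $t$ is $\tilde v^{(t)}$. It is $\F_{t-1}$-measurable. The sums of the entries of $v^{(t)}$ and $\tilde v^{(t)}$ are $V_t$ and $\tilde V_t$. By the definition of the algorithm,
\begin{equation}\label{eq:rec}
V_t=\tilde V_t+a_t,\qquad\text{and}\qquad
\frac1{\tilde V_t^2}=\frac1{V_{t-1}^2}+\frac2{m^2t}\quad\text{if }V_{t-1}>0.
\end{equation}
For $D\ge1$, our relative errors are multiples of
\[
\xi(m,k,D)=\Bigl(\frac mD\Bigr)^{1/3}\sqrt{k\,(6+\ln D)}.
\]
This quantity decreases in $D$. For bounded $k$ it tends to zero if $m\log^{3/2}m=o(D)$.

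\section{ARLHH has Near-Optimal Runtime for Piecewise Monotone Problems}

The analysis does not try to show that a particular weight becomes dominant. With an arbitrary heuristic set this need not happen, since the best heuristic may change at every level. Instead, we charge the elapsed time directly to the rewards collected.

We proceed in three stages. First, we construct a potential whose drift pays for each step. Next, we bound the length of a phase of the run, whatever the credits at its start. Then we add up the phases. The section ends with applications to benchmark problems.

\subsection{Drift of the Weights}

In this subsection and the next, we fix a number $c\ge1$ and a probability vector $u$. We call step $t$ \emph{good} if $\sum_ju_jr_j(s^{(t-1)})\ge1/c$. Define
\[
K_t=\Bigl(\frac{m^2t}{c}\Bigr)^{1/3},\qquad \Lambda_t=cK_t,\qquad
\varepsilon_t=\frac m{K_t}=\Bigl(\frac{mc}t\Bigr)^{1/3}.
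\]
These are the typical total credit, memory length and exploration rate from the informal calculation above. Note that $m^2t=cK_t^3=\Lambda_tK_t^2$, and that $\Lambda_t\ge1$ for $t\ge1$. Our potential is
\[
Q_t=cV_t-\Lambda_tL(v^{(t)}),\qquad\text{where}\quad L(v)=\sum_{j=1}^mu_j\ln(1+2v_j).
\]
Lemma~\ref{lem:reward} treats the reward, Lemma~\ref{lem:penalty} treats the penalty, and Lemma~\ref{lem:drift} combines them.

The first lemma shows why additive rewards work well with a roulette wheel. A heuristic of small weight is rarely selected, but a reward then has a large effect on the logarithm of its weight, and the two effects cancel.

\begin{lemma}\label{lem:reward}
If step $t$ is good, then
\[
\E\bigl[L(v^{(t)})-L(\tilde v^{(t)})\mid\F_{t-1}\bigr]\ge\frac1{c\,(m+\tilde V_t)}.
\]
\end{lemma}

\begin{proof}
We have $\ln(1+x)\ge2x/(2+x)$ for $x\ge0$. Hence, for $v\ge0$ and $a\in[0,1]$,
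\[
\ln\frac{1+2v+2a}{1+2v}\ge\frac{2a}{1+2v+a}\ge\frac a{1+v}.
\]
Only the selected heuristic is rewarded, so the expected increase of $L$ is at least
\[
\sum_j\frac{1+\tilde v_j^{(t)}}{m+\tilde V_t}\cdot u_j\cdot\frac{r_j(s^{(t-1)})}{1+\tilde v^{(t)}_j}
=\frac{\sum_ju_jr_j(s^{(t-1)})}{m+\tilde V_t}.
\]
The numerator is at least $1/c$ in a good step. \qed
\end{proof}

The penalty is the exact solution of the equation $\dot V=-V^3/(m^2t)$, with $t$ held fixed, over one unit of time. For this reason the next estimate has no discretisation error.

\begin{lemma}\label{lem:penalty}
Let $t\ge1$ and $y=\tilde V_t/K_t$. Then
\[
c\,(\tilde V_t-V_{t-1})-\Lambda_t\bigl(L(\tilde v^{(t)})-L(v^{(t-1)})\bigr)\le1-y.
\]
\end{lemma}

\begin{proof}
If $V_{t-1}=0$, the claim reads $0\le1$. Otherwise let $y_0=V_{t-1}/K_t$. The penalty multiplies all credits by $\lambda=y/y_0<1$. Since $1+2\lambda v\ge\lambda(1+2v)$, it decreases $L$ by at most $\ln(y_0/y)$. The left-hand side is therefore at most
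\[
-\Lambda_t(y_0-y)+\Lambda_t\ln\frac{y_0}y=-\int_y^{y_0}(x^3-x^2)\,\frac{\Lambda_t}{x^3}\,dx.
\]
By \eqref{eq:rec} we have $y^{-2}-y_0^{-2}=2K_t^2/(m^2t)=2/\Lambda_t$, and so $\int_y^{y_0}\Lambda_tx^{-3}\,dx=1$. Moreover, $x^3-x^2-(x-1)=(x-1)^2(x+1)\ge0$. Thus $x^3-x^2\ge x-1\ge y-1$ on the range of integration, and the integral is at least $y-1$. \qed
\end{proof}

If the total credit is small, rewards increase $L$ quickly. If it is large, the penalty decreases $V$ quickly. In both cases the potential pays for the step.

\begin{lemma}\label{lem:drift}
If step $t$ is good, then
\[
\E[Q_t-Q_{t-1}-ca_t\mid\F_{t-1}]\le\varepsilon_t-1.
\]
Furthermore, $-\Lambda_t\ln(1+2K_t)\le Q_t\le cV_t$ for all $t\ge1$.
\end{lemma}

\begin{proof}
Since $L\ge0$ and $\Lambda_t\ge\Lambda_{t-1}$,
\begin{align*}
Q_t-Q_{t-1}-ca_t\le{}& c\,(\tilde V_t-V_{t-1})-\Lambda_t\bigl(L(\tilde v^{(t)})-L(v^{(t-1)})\bigr)\\
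&-\Lambda_t\bigl(L(v^{(t)})-L(\tilde v^{(t)})\bigr).
\end{align*}
Let $y=\tilde V_t/K_t$, so that $\Lambda_t/(c(m+\tilde V_t))=1/(y+\varepsilon_t)$. By Lemmata~\ref{lem:reward} and~\ref{lem:penalty}, the conditional expectation is at most
\[
1-y-\frac1{y+\varepsilon_t}=1+\varepsilon_t-\Bigl(y+\varepsilon_t+\frac1{y+\varepsilon_t}\Bigr)\le\varepsilon_t-1.
\]
The bound $Q_t\le cV_t$ follows from $L\ge0$. For the lower bound let $x=V_t/K_t$. Then
\[
L(v^{(t)})\le\ln(1+2K_tx)\le\ln(1+2K_t)+\ln(1+x)\le\ln(1+2K_t)+x.
\]
Since $cV_t=\Lambda_tx$, this gives $Q_t\ge-\Lambda_t\ln(1+2K_t)$. \qed
\end{proof}

\subsection{Duration of a Single Phase}

Lemma~\ref{lem:drift} alone does not bound the length of a phase well. After an easy part of the problem the total credit may be far above $K_t$, and it may belong to heuristics that have just become useless. The initial potential is then far too large. The next lemma shows that the cost of shedding this credit does not depend on how much there is. It holds for every run.

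\begin{lemma}\label{lem:cool}
Let $1\le t_0\le t_1$, and suppose that $\tilde V_t\ge K_t$ for all $t_0\le t\le t_1$. Then
\[
t_1-t_0\le\frac{\Lambda_{t_1}}2+c\sum_{t=t_0}^{t_1-1}a_t.
\]
\end{lemma}

\begin{proof}
Let $F_t=m^2t/(2\tilde V_t^2)$. By assumption, $0<F_t\le\Lambda_t/2$ for $t_0\le t\le t_1$. For $t_0\le t<t_1$, equation \eqref{eq:rec} and the convexity of $x\mapsto x^{-2}$ give
\[
F_{t+1}=1+\frac{m^2(t+1)}{2(\tilde V_t+a_t)^2}\ge1+F_t-\frac{m^2t}{\tilde V_t^3}\,a_t\ge1+F_t-ca_t.
\]
The last step uses $\tilde V_t^3\ge K_t^3=m^2t/c$. Summing over $t$ proves the claim. \qed
\end{proof}

We use Lemma~\ref{lem:cool} until the total credit first drops below $K_t$, and Lemma~\ref{lem:drift} from then on. The resulting overhead of a phase is
\[
\Gamma_c(t)=\Lambda_t\bigl(4+\ln(1+2K_t)\bigr).
\]
We regard $\Gamma_c$ as a function of a real $t\ge0$. Its derivative is
\[
\frac{m^2}{3K_t^2}\Bigl(4+\ln(1+2K_t)+\frac{2K_t}{1+2K_t}\Bigr),
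\]
which is positive and decreasing. Hence $\Gamma_c$ is increasing and concave, with $\Gamma_c(0)=0$.

\begin{lemma}\label{lem:phase}
Let $\sigma\le\tau$ be bounded stopping times such that all steps $t$ with $\sigma<t\le\tau$ are good. Then
\[
\E[\tau-\sigma]\le\E\Bigl[\,\sum_{t=\sigma+1}^{\tau}(ca_t+\varepsilon_t)+\Gamma_c(\tau)\Bigr].
\]
\end{lemma}

\begin{proof}
Let $\kappa$ be the first step $t\in(\sigma,\tau]$ with $\tilde V_t<K_t$, and let $\kappa=\tau$ if there is none. This is a stopping time. As $V_t\le t$, all variables below are bounded. Lemma~\ref{lem:drift} and Theorem~\ref{thm:stop} give
\begin{equation}\label{eq:late}
\E[\tau-\kappa]\le\E\Bigl[\,\sum_{t=\kappa+1}^{\tau}(ca_t+\varepsilon_t)+Q_\kappa-Q_\tau\Bigr].
\end{equation}
It therefore suffices to show that every run satisfies
\begin{equation}\label{eq:early}
\kappa-\sigma+Q_\kappa-Q_\tau\le c\sum_{t=\sigma+1}^{\kappa}a_t+\Gamma_c(\tau).
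\end{equation}
If $\tau=\sigma$, the left-hand side is zero. So let $\tau>\sigma$, which implies $\kappa>\sigma$ and $\Lambda_\tau\ge1$. All steps strictly between $\sigma$ and $\kappa$ satisfy $\tilde V_t\ge K_t$. Hence
\[
\kappa-\sigma\le2+\frac{\Lambda_\tau}2+c\sum_{t=\sigma+1}^{\kappa-1}a_t,
\]
by Lemma~\ref{lem:cool} if there are such steps and trivially otherwise. If $\kappa<\tau$, then $V_\kappa<K_\kappa+a_\kappa$, and the bounds on $Q$ in Lemma~\ref{lem:drift} give
\[
Q_\kappa-Q_\tau\le\Lambda_\tau+ca_\kappa+\Lambda_\tau\ln(1+2K_\tau).
\]
This also holds if $\kappa=\tau$, when the left-hand side is zero. Adding the last two inequalities and using $2+\frac32\Lambda_\tau\le4\Lambda_\tau$ proves \eqref{eq:early}. \qed
\end{proof}

\subsection{Total Expected Runtime}

We now cut each block of a certificate into phases on which $\varphi$ is almost constant. There may be very many phases, but their overheads are bounded by a geometric series. As a result, neither the size of the search space nor the number of levels appears in the error term.

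\begin{theorem}\label{thm:general}
Consider ARLHH, with any reward in $[0,1]$, on any problem that has a $k$-block certificate $\varphi$ of hardness $B$. Let $U\ge B$ be a real number with
\begin{equation}\label{eq:U}
\E\Bigl[\,\sum_{t=1}^Ta_t\,\varphi(z_{t-1})\Bigr]\le U,
\end{equation}
and let $D=U/B$. If $\xi=\xi(m,k,D)\le1/6$, then
\[
\E[T]\le(1+10\,\xi)\,U.
\]
Without any condition on $\xi$, we have $\E[T]=O\bigl(U+mB\,(k\ln(2mk))^{3/2}\bigr)$.
\end{theorem}

\begin{proof}
Suppose first that $\xi\le1/6$, which implies $D\ge m$. Let $\delta=\sqrt5\,\xi\le1$ and $c_i=B(1+\delta)^{-i}$ for integers $i\ge0$. Fix a horizon $N\in\mathbb N$, and put $T'=\min\{T,N\}$ and $\theta=\E[T']$.

For a block $I$ and $i\ge0$, consider the set $\{z\in I: c_{i+1}<\varphi(z)\le c_i\}$. If it is non-empty, then $c_i\ge1$, and the set is an interval by (C1). These sets partition $Z$. The fitness never decreases, so the steps $t\le T'$ with $z_{t-1}$ in this set form a time interval $(\sigma,\tau]$ for stopping times $\sigma\le\tau\le T'$. By (C2) there is a vector $u$ for which all these steps are good with $c=c_i$. In these steps $c_i\le(1+\delta)\varphi(z_{t-1})$ and $\varepsilon_t\le(mB/t)^{1/3}$.

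We sum Lemma~\ref{lem:phase} over all phases. Each index $i$ occurs at most $k$ times. Using $\sum_{t\le T'}t^{-1/3}\le\frac32T'^{2/3}$ and Jensen's inequality, we obtain
\begin{equation}\label{eq:sum}
\theta\le(1+\delta)U+\tfrac32(mB)^{1/3}\theta^{2/3}+k\sum_{i\ge0}\Gamma_{c_i}(\theta).
\end{equation}
Let $K=(m^2\theta/B)^{1/3}$ and $x=(1+\delta)^{i/3}\ge1$. Then
\[
\Gamma_{c_i}(\theta)=\frac{BK}{x^2}\bigl(4+\ln(1+2xK)\bigr)\le\frac{1+\ln x}{x^2}\,\Gamma_B(\theta)\le\frac{\Gamma_B(\theta)}x.
\]
By concavity in $\delta$, we have $1-(1+\delta)^{-1/3}\ge(1-2^{-1/3})\delta\ge\delta/5$. The sum in \eqref{eq:sum} is therefore at most $5\Gamma_B(\theta)/\delta$.

We may assume that $\theta>U$. The concavity of $\Gamma_B$ and $D\ge m$ then give
\[
k\,\frac{\Gamma_B(\theta)}\theta\le k\,\frac{\Gamma_B(U)}U
=k\Bigl(\frac mD\Bigr)^{2/3}\Bigl(4+\ln\bigl(1+2(m^2D)^{1/3}\bigr)\Bigr)\le\xi^2.
\]
Also $(mB/\theta)^{1/3}\le(m/D)^{1/3}\le\xi/\sqrt6$. Dividing \eqref{eq:sum} by $\theta$ yields
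\[
1\le(1+\sqrt5\,\xi)\frac U\theta+\frac{3\xi}{2\sqrt6}+\sqrt5\,\xi.
\]
Hence $\theta/U\le(1+2.24\,\xi)/(1-2.85\,\xi)\le1+10\,\xi$. Letting $N\to\infty$ proves the first claim.

For the second claim, note that \eqref{eq:U} remains true when $U$ is increased. Let $D_0=Cm(k\ln(2mk))^{3/2}$. Since $\ln D_0\le\ln C+3\ln(2mk)$, a large enough absolute constant $C$ ensures $\xi(m,k,D_0)\le1/6$. Now apply the first claim with $\max\{U,BD_0\}$ in place of $U$. \qed
\end{proof}

For our two rewards, $U$ can be taken to be the classical fitness-level bound~\cite{Wegener2002} or, up to an additive $B$, the variable drift bound~\cite{Johannsen2010}.

\begin{corollary}\label{cor:methods}
Theorem~\ref{thm:general} applies with the following values of $U$.
\begin{enumerate}
\item[(i)] For the success reward, $U=\sum_{z\in Z}\varphi(z)$.
\item[(ii)] For the gain reward, if $\varphi$ is the restriction of a non-decreasing function on $[\min Z,f^*]$,
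\[
U=B+\E\Bigl[\frac1G\int_{\min\{z_0,f^*\}}^{f^*}\varphi(z)\,dz\Bigr].
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), a reward is paid exactly when a level is left, and each level is left at most once. In (ii), we have $a_t=(z_t-z_{t-1})/G$. The terms of \eqref{eq:U} with $t<T$ form a lower Riemann sum for a part of the integral, and the term with $t=T$ is at most $B$. \qed
\end{proof}

For a piecewise monotone problem, the pointwise best expected reward yields a certificate, and no mechanism can be much faster than the resulting bound. This gives our main result. Its case (ii) uses visit probabilities in the manner of~\cite{DK2021}.

\begin{theorem}\label{thm:optimal}
Consider ARLHH on a $k$-piecewise monotone problem of hardness $B$. Assume that
\begin{enumerate}
\item[(i)] the gain reward is used, or
\item[(ii)] the success reward is used, and the probability of visiting each level is the same for all selection mechanisms with finite expected runtime.
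\end{enumerate}
If $D=\Topt/B\ge1$ and $\xi=\xi(m,k,D)\le1/9$, then
\[
\E[T]\le(1+16\,\xi)\,\Topt.
\]
In particular, $\E[T]=(1+o(1))\,\Topt$ if $k$ is bounded and $m\log^{3/2}m=o(D)$.
\end{theorem}

\begin{proof}
We first show that $\varphi(z)=1/\max_jr_j(z)$ is a $2k$-block certificate. Fix one of the intervals in (M2). Let $g_\downarrow$ be the maximum of those $r_j$ that are non-increasing on it, and let $g_\uparrow$ be the maximum of the others. An empty maximum is $0$. The difference $g_\downarrow-g_\uparrow$ is non-increasing, so the interval splits into a first block where $g_\downarrow\ge g_\uparrow$ and a second block where $g_\downarrow<g_\uparrow$.

On the first block $\varphi=1/g_\downarrow$ is non-decreasing. Given $c$, let $z$ be its highest level with $\varphi(z)\le c$; if there is none, (C2) is vacuous. A non-increasing $r_j$ with $r_j(z)=g_\downarrow(z)$ is at least $1/c$ on all levels of the block up to $z$. This proves (C2). The second block is symmetric.

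Next we show that $U=\Topt+9kB$ satisfies \eqref{eq:U}. For an arbitrary selection mechanism, let $A=\sum_{t=1}^Ta_t\varphi(z_{t-1})$. Each term has conditional expectation at most $1$, whichever heuristic is chosen. Hence
\begin{equation}\label{eq:lowerA}
\E[T]\ge\E[A]\qquad\text{for every selection mechanism.}
\end{equation}

In case (ii), $\E[A]=\sum_z\Pr(z\text{ is visited})\,\varphi(z)$ is the same for all mechanisms with finite expected runtime. ARLHH is one of them, by Corollary~\ref{cor:methods}(i) and the second claim of Theorem~\ref{thm:general}. So \eqref{eq:lowerA} gives $\E[A]\le\Topt$ for ARLHH.

In case (i), extend $\varphi$ to $[\min Z,\infty)$ by giving each point the value of the highest level not above it. There are at most $2k$ blocks, so this function has total variation at most $4kB$. Since $a_t=(z_t-z_{t-1})/G\le1$, the term $a_t\varphi(z_{t-1})$ differs from $G^{-1}\int_{z_{t-1}}^{z_t}\varphi$ by at most the variation of $\varphi$ on $[z_{t-1},z_t]$. The last step exceeds the target by at most $G$. With $J=G^{-1}\int_{\min\{z_0,f^*\}}^{f^*}\varphi$, we conclude that $A\le J+5kB$ in every run, and $A\ge J-4kB$ in every run with $T<\infty$. The second inequality and \eqref{eq:lowerA} give $\Topt\ge\E[J]-4kB$. The first then gives $\E[A]\le\Topt+9kB$ for ARLHH.

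Finally, $\xi(m,2k,U/B)\le\sqrt2\,\xi\le\frac32\xi\le\frac16$. From $\xi^2\ge6k/D$ we get $U\le(1+\frac32\xi^2)\Topt$. Theorem~\ref{thm:general} now yields
\[
\E[T]\le(1+15\xi)\bigl(1+\tfrac32\xi^2\bigr)\Topt\le(1+16\xi)\,\Topt,
\]
as claimed. \qed
\end{proof}

\subsection{Benchmark Problems}

Results for particular problems now need no further analysis of the weights. We start with the function studied in~\cite{AL2016,LOW2020b,DOW2026,OWWX2026}. An \emph{unbiased} operator draws $d\in\{0,\dots,n\}$ from a fixed distribution and applies $\RLS_d$. Standard bit mutation with any rate is an example.

\begin{corollary}\label{cor:lo}
Let $H$ be any set of $m=o(n/\log^{3/2}n)$ unbiased operators that contains $\RLS_1$. Then ARLHH with the success reward optimises \LeadingOnes{} in expected time
\[
\Topt+O\bigl(m^{1/3}n^{5/3}\sqrt{\log n}\bigr)=(1+o(1))\,\Topt.
\]
\end{corollary}

\begin{proof}
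On level $i$ an operator succeeds exactly if the first position that it flips is $i+1$. For $\RLS_d$ with $d\ge1$ this has probability $\binom{n-i-1}{d-1}/\binom nd$, which is non-increasing in $i$. Hence every $r_j$ is non-increasing, and $k=1$. The values $r_j(0),\dots,r_j(i)$ are probabilities of disjoint events, so $r_j(i)\le1/(i+1)$. As $\RLS_1\in H$, we get $i+1\le1/\max_jr_j(i)\le n$ and $B=n$.

Given the fitness values seen so far, the bits behind the first zero are uniformly distributed. It is a standard consequence that every mechanism that reaches the optimum almost surely visits each level with probability $1/2$, and that $\Topt=\frac12\sum_{i<n}1/\max_jr_j(i)$~\cite{BDN2010,Doerr2019,LOW2020b}. Thus $n/4\le D\le n/2$, and Theorem~\ref{thm:optimal}(ii) applies. \qed
\end{proof}

For $H=\{\RLS_1,\RLS_2\}$ this gives the leading constant $(1+\ln2)/4$ of~\cite{OWWX2026} without parameters. The best of all unbiased operators on level $i$ is $\RLS_{\lfloor n/(i+1)\rfloor}$, and always using it takes about $0.388\,n^2$ steps~\cite{DW2018,Doerr2019}. The set $\{\RLS_1,\dots,\RLS_m\}$ contains this operator for all but at most $n/m$ levels, each of which costs at most $n$. So ARLHH attains that leading constant as well, whenever $m\to\infty$ within the range of the corollary.

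The next corollary illustrates three further features: arbitrary additional heuristics, targets below the optimum, and success probabilities that are not determined by the fitness. In the sorting problem~\cite{STW2004}, the number of inversions of a permutation of $n$ items is minimised.

\begin{corollary}\label{cor:more}
\begin{enumerate}
\item[(i)] Let $H$ be any set of $m=o(\log n/(\log\log n)^{3/2})$ heuristics that contains $\RLS_1$. With the success reward, ARLHH optimises \OneMax{} in expected time at most $(1+o(1))\,n\ln n$.
\item[(ii)] Let $m$ and $\gamma\in(1/2,1)$ be constants, and let $H=\{\RLS_1,\dots,\RLS_m\}$. With the gain reward and $G=m$, ARLHH reaches a \OneMax{} value of at least $\gamma n$ in expected time $\Topt+O(n^{2/3}\sqrt{\log n})$, where $\Topt=\Theta(n)$.
\item[(iii)] Let $H$ be any set of $m=o(n/\sqrt{\log n})$ heuristics on permutations that contains the swap of a random pair and the swap of a random adjacent pair. With the success reward, ARLHH sorts in expected time at most $(\frac12+o(1))\,n^2\ln n$.
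\end{enumerate}
\end{corollary}

\begin{proof}
(i) The operator $\RLS_1$ shows that $\varphi(z)=n/(n-z)$ is a $1$-block certificate. Apply Corollary~\ref{cor:methods}(i) with $B=n$ and $D=\sum_{i=1}^n1/i$.

(ii) The gain of $\RLS_j$ is $\max\{2X-j,0\}$, where $X$ is the number of zeros flipped. As $X$ is stochastically decreasing in the fitness, the problem is $1$-piecewise monotone. The operator $\RLS_1$ gives $1\le B\le m/(1-\gamma)$ and $\Topt=O(n)$. Each step gains at most $m$, so $\Topt=\Omega(n)$. Apply Theorem~\ref{thm:optimal}(i) with $D=\Theta(n)$.

(iii) Swapping an inverted pair reduces the number of inversions, and every unsorted permutation has an inverted adjacent pair. With $i\ge1$ inversions, the two operators therefore succeed with probability at least $i/\binom n2$ and $1/(n-1)$, respectively. So $\min\{\binom n2/i,\,n-1\}$ is a certificate with the two blocks $i>n/2$ and $i\le n/2$. Its values sum to $\frac12n^2\ln n+O(n^2)$, and $B=n-1$. Apply Corollary~\ref{cor:methods}(i) with $D=\Theta(n\log n)$. \qed
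\end{proof}

For $\RLS$ operators, the dedicated analysis of \OneMax{} in~\cite{DDY2016} is finer than part (i), since it also addresses the linear term of the runtime.

\section{Limits to Learning}

In this section we show that the error term of Theorem~\ref{thm:optimal} is nearly best possible, and that RLHH admits no comparable guarantee. Both proofs use \emph{chain problems}. The search space is $\{0,1,\dots,f^*\}$, the fitness is $f(z)=z$, and the run starts at $0$. Heuristic $h_j$ maps $z$ to $z+1$ with probability $r_j(z)$, and otherwise returns $z$. With $G=1$ the two rewards coincide, and $\Topt=\sum_{z<f^*}1/\max_jr_j(z)$.

\subsection{A Lower Bound for All Selection Mechanisms}

We adapt the construction of~\cite{Auer2002,BGZ2014} to hitting times. The chain is divided into segments. Each segment has one slightly better heuristic, and is too short for that heuristic to be identified reliably.

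\begin{theorem}\label{thm:lower}
Let $m\ge2$, $N\ge1$ and $B\ge4$. For every selection mechanism, which may depend on $m$, $N$ and $B$, there is a chain problem with non-increasing $r_1,\dots,r_m$, hardness $B$ and $N/2\le D=\Topt/B\le N$, on which
\[
\E[T]\ge\Bigl(1+\frac1{21}\min\Bigl\{1,\Bigl(\frac mD\Bigr)^{1/3}\Bigr\}\Bigr)\Topt.
\]
\end{theorem}

\begin{proof}
Let $\eta=\frac14\min\{1,(m/N)^{1/3}\}$ and $\ell_0=\lfloor m/(16\eta^2)\rfloor\ge m/(32\eta^2)$. Split the levels $0,\dots,N-1$ into $R=\lceil N/\ell_0\rceil$ non-empty segments of length at most $\ell_0$. For $b=1,\dots,R+1$ let $p_b=(1+\eta)^{R-b}/B$. Choose $j_1,\dots,j_R\in[m]$ independently and uniformly. On segment $b$, heuristic $h_{j_b}$ succeeds with probability $p_b$, and all others succeed with probability $p_{b+1}$.

Every $r_j$ is non-increasing, and the hardness is $1/p_R=B$. Since $\eta(R-1)\le32\eta^3N/m\le1/2$, we have $p_1\le2/B\le1/2$. Hence $NB/2\le\Topt\le NB$. The value of $\Topt$ does not depend on $j_1,\dots,j_R$.

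Fix a segment $b$, of length $\ell$, and put $p=p_b$ and $q=p/(1+\eta)$. Condition on the history up to the time when the segment is entered. This history is independent of $j_b$. Let $T_j$ and $X_j$ be the numbers of applications and successes of $h_j$ in the segment, so that $\sum_jX_j=\ell$. Let $\Pr_j$ refer to the case $j_b=j$, and let $\Pr_0$ refer to the case in which all heuristics succeed with probability $q$.

By Wald's equation, $\E_0[X_j]=q\,\E_0[T_j]$. Since $(p-q)^2/(2p(1-p))\le\eta^2q$, Theorem~\ref{thm:measure} gives $\E_j[X_j]\le\E_0[X_j]+\ell\eta\sqrt{\E_0[X_j]}$. We average over $j$ and use the concavity of the square root:
\[
\frac1m\sum_j\E_j[X_j]\le\frac\ell m+\ell\eta\sqrt{\frac\ell m}\le\frac\ell2+\frac\ell4.
\]
By Wald's equation again, the expected time spent in the segment under $\Pr_j$ is
\[
\frac{\E_j[X_j]}p+\frac{\ell-\E_j[X_j]}q=\frac\ell p+\frac\eta p\bigl(\ell-\E_j[X_j]\bigr).
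\]
Its average over $j$ is at least $(1+\eta/4)\,\ell/p$. Summing over the segments shows that $\E[T]\ge(1+\eta/4)\Topt$ on average over $j_1,\dots,j_R$, and hence for some choice of them. The claim follows from $N\le2D$ and $16\cdot2^{1/3}<21$. \qed
\end{proof}

In particular, $m=o(D)$ is necessary for asymptotic optimality throughout the class. By Theorem~\ref{thm:optimal}, $m\log^{3/2}m=o(D)$ is sufficient.

\subsection{A Fixed Penalty Does Not Suffice}

A fixed penalty commits RLHH to one time scale. If the penalty is small, heuristics that have become useless keep their weight. If it is large, the only useful heuristic loses its weight between two successes. The following two chain problems leave no value in between.
\begin{itemize}
\item Problem $P_N$ has $m$ segments of $N$ levels. On segment $j$ only $h_j$ can succeed. It does so with probability $1$ if $j<m$, and with probability $1/N$ if $j=m$. Thus $\Topt=N^2+(m-1)N$.
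\item Problem $P_N'$ has $N$ levels. Only $h_1$ can succeed, and it does so with probability $N^{-4}$. Thus $\Topt=N^5$.
\end{itemize}
Uniform random selection has expected runtime exactly $m\,\Topt$ on both.

\begin{theorem}\label{thm:rlhh}
Let $m\ge2$ be constant and let $N\to\infty$. For every configuration of RLHH, which may depend on $N$, the expected runtime is at least $(m-o(1))\,\Topt$ on at least one of $P_N$ and $P_N'$. The $o(1)$ term does not depend on the configuration. ARLHH has expected runtime $(1+O(N^{-1/3}\sqrt{\log N}))\,\Topt$ on both problems.
\end{theorem}

\begin{proof}
Both problems are $m$-piecewise monotone with $D\ge N$, so the claim about ARLHH follows from Theorem~\ref{thm:optimal}.

Now consider RLHH, and let $N>m$ and $M=\min\{w_{\max},\,w+\alpha N\}$. On either problem each heuristic succeeds at most $N$ times, so no weight ever exceeds $M$.

\emph{Case 1: $\beta\le M/N^3$.} Consider the first $mN^2$ steps on $P_N$. The penalties in these steps total at most $mM/N$. By induction over the steps, a heuristic with $i$ successes has weight at least $\min\{w_{\max},w+\alpha i\}$ minus the penalties that it has received. Hence, whenever one of these steps is made in the last segment, each of $w_1,\dots,w_{m-1}$ is at least $(1-m/N)M$. The heuristic $h_m$ is then selected with probability at most $1/(m(1-m/N))$.

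So each of these steps is a success of $h_m$ with conditional probability at most $1/(m(N-m))$. Let $t_0=\lfloor(1-N^{-1/3})\,mN(N-m)\rfloor$. The number of successes of $h_m$ in the first $t_0$ steps is stochastically dominated by a binomial variable with mean at most $N-N^{2/3}$ and variance at most $N$. By Chebyshev's inequality, it reaches $N$ with probability at most $N^{-1/3}$. Therefore $\E[T]\ge(1-N^{-1/3})\,t_0=(m-o(1))\,\Topt$.

\emph{Case 2: $\beta>M/N^3$.} Consider $P_N'$. After $N^3$ consecutive failures of $h_1$, its weight equals $w_{\min}$. So on each level at most $N^3$ applications of $h_1$ are made with $w_1>w_{\min}$, and at most $N^4$ in the whole run. The expected total number of applications of $h_1$ is $N^5$. Hence at least $N^5-N^4$ of them, in expectation, are made with $w_1=w_{\min}$. In any step with $w_1=w_{\min}$, the heuristic $h_1$ is selected with probability at most $1/m$. It follows that $\E[T]/m\ge N^5-N^4$, that is, $\E[T]\ge m(1-1/N)\,\Topt$. \qed
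\end{proof}

\section{Conclusion}

We have shown that additive rewards and roulette wheel selection lead to a hyper-heuristic with problem-independent guarantees, once the penalty adjusts itself and the weights are not capped. With gain rewards, on problems with boundedly many monotone pieces and $m\log^{3/2}m=o(D)$, ARLHH matches the best selection policy up to a relative error of $O((m/D)^{1/3}\sqrt{\log D})$. An error of order $(m/D)^{1/3}$ is unavoidable in the worst case, and no configuration of RLHH is asymptotically optimal throughout the class. Outside this class, any certificate with few blocks still gives an upper bound that keeps its leading constant under the same condition on $m$. To analyse ARLHH on a new problem, it is then enough to analyse a good schedule of its low-level heuristics.

The constants in our bounds are not optimised and we report no experiments, so the performance for small problem sizes remains to be assessed. It is open whether the factor $\sqrt{\log D}$ can be removed. It would also be valuable to learn the scale $G$ of the gains during the run, which matters when the gains shrink geometrically, and to extend the analysis to non-elitist move acceptance.

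\end{document}
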